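\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\epsilon}

\title{The Sample Complexity of Uncovering Riffled Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sets of items are riffle independent if a random ranking is formed by ordering each set separately and merging the two orders at random. Huang and Guestrin showed that such a partition of $n$ items can be recovered from $\tilde O(n^4/\eps^2)$ rankings when every triplet inside either set carries mutual information above $\eps$. We determine how many rankings are really needed. For error probability $\gamma\le 1/n$ and $L=\log(n/\gamma)$, the answer is, up to absolute constants,
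\[
\min\left\{\frac{n^{2/3}L^{1/3}}{\eps^{4/3}},\ \frac{n^{3/4}L^{1/4}}{\eps}\right\}+\frac{L\log(1/\eps)}{\eps},
\]
whatever the sizes of the two sets. For larger $\gamma$ our bounds differ by a factor $O(\log^{1/3}n)$. The upper bound is attained by a linear time algorithm that knows neither $\eps$ nor the sizes of the sets. The lower bound applies to every estimator, including those that use whole rankings rather than triplets.
\end{abstract}

\section{Introduction}

Ballots and preference surveys produce rankings, and a general distribution on rankings of $n$ items has far too many parameters to be estimated. Riffled independence \citep{hg09,hg10} reduces this number by splitting the items into two sets that are ranked separately and then merged. The sets are rarely known in advance, so they have to be found from the data.

The main guarantee for this task is due to \citet{hg10}. They measure how much the rank of one item reveals about the comparison of two others, and they assume that this mutual information exceeds $\eps$ for every triplet inside either set. They prove that
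\begin{equation}\label{eq:hg}
O\left(\frac{n^4}{\eps^2}\log^2\frac n\eps\,\log\frac n\gamma\right)
\end{equation}
rankings then suffice to recover the partition with probability $1-\gamma$. When one of the sets has bounded size, they replace $n^4$ by $n^2$.

Later results on independence testing can be used to lower \eqref{eq:hg}, but they do not say what the right answer is. The assumption provides order $n^3$ informative triplets, and the learner sees entire rankings. One might therefore expect recovery to be much easier than testing a single triplet. We show that it is not, and we obtain upper and lower bounds that match up to constants whenever $\gamma\le1/n$. Our contributions appear in the following order.

\begin{itemize}
\item Section~\ref{sec:defs} recalls the model and states the main theorem.
\item Section~\ref{sec:test} gives a test for a single triplet whose sample size has no superfluous logarithms.
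\item Section~\ref{sec:alg} recovers the partition from $O(n)$ such tests, in time $O(mn)$ for $m$ rankings. It also shows that the same sample size suffices under a much weaker assumption.
\item Section~\ref{sec:lower} proves the lower bound for every size of the partition. The main step is a construction of strongly connected ranking distributions in which four groups of items are visible but the way they pair up is hidden.
\item Section~\ref{sec:related} compares the results with earlier work and credits the techniques that we borrow.
\end{itemize}
The longer proofs are in the appendices.

\section{Riffled independence and strong connectivity}\label{sec:defs}

A ranking $\sigma$ gives item $i\in\{1,\dots,n\}$ the rank $\sigma(i)$. By a \emph{partition} we mean an unordered pair $\{A,B\}$ of nonempty complementary sets of items, called its \emph{sides}. A ranking is determined by the relative rankings $\phi_A(\sigma)$ and $\phi_B(\sigma)$ of the two sides together with the interleaving $\tau_{A,B}(\sigma)$, which records the ranks occupied by $A$.

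For two items $j,j'$, let $Y_{jj'}=1$ if $\sigma(j)<\sigma(j')$ and $Y_{jj'}=-1$ otherwise. For a triplet $(i;j,j')$ of distinct items, let $I_{i;j,j'}$ be the mutual information between $\sigma(i)$ and $Y_{jj'}$. Logarithms are natural. The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

\begin{definition}[\citealp{hg10}]
The sets $A$ and $B$ are \emph{riffle independent} if $\phi_A(\sigma)$, $\phi_B(\sigma)$ and $\tau_{A,B}(\sigma)$ are mutually independent. A set is \emph{$\eps$-third-order strongly connected}, or \emph{$\eps$-connected} for short, if $I_{i;j,j'}>\eps$ for every triplet of its items.
\end{definition}

A triplet $(i;j,j')$ is \emph{internal} to a partition if its three items lie on one side. It \emph{crosses} the partition if $j,j'$ lie on one side and $i$ on the other. If the sides are riffle independent, every crossing triplet has $I_{i;j,j'}=0$, because $\sigma(i)$ is a function of the interleaving and of the relative ranking of its own side.

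\subsection{Problem statement}

We observe i.i.d.\ rankings from a distribution under which $A$ and $B$ are riffle independent and $\eps$-connected, with $|A|=k\le n/2$. Let $m^*(n,k,\eps,\gamma)$ be the least number of rankings from which some estimator returns $\{A,B\}$ with probability at least $1-\gamma$ for every such distribution. The estimator may be randomized and may know all four parameters. Define
\begin{align*}
\Phi(L)&=\min\left\{\frac{n^{2/3}L^{1/3}}{\eps^{4/3}},\ \frac{n^{3/4}L^{1/4}}{\eps}\right\},\\
S(n,\eps,\gamma)&=\Phi\Big(\log\frac n\gamma\Big)+\frac{\log(1/\eps)}{\eps}\log\frac n\gamma .
\end{align*}

\begin{theorem}\label{thm:main}
There are positive absolute constants $c,K,n_0,\eps_0$ such that the following hold for all $1\le k\le n/2$ and $0<\gamma\le1/3$.
\begin{enumerate}
\item[(a)] Let $n\ge5$ and $\eps\le1/2$. Given $m\ge K\,S(n,\eps,\gamma)$ rankings, the algorithm of Section~\ref{sec:alg} returns $\{A,B\}$ with probability at least $1-\gamma$. It uses $O(mn)$ arithmetic operations and is told neither $k$ nor $\eps$.
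\item[(b)] Let $n\ge n_0$ and $\eps\le\eps_0$. Then
\[
m^*(n,k,\eps,\gamma)\ge c\left(\Phi\Big(\log\frac1\gamma\Big)+\frac{\log(1/\eps)}{\eps}\log\frac n\gamma\right).
\]
\end{enumerate}
In particular, in the range of (b), $m^*=\Theta(S(n,\eps,\gamma))$ whenever $\gamma\le1/n$. For all other $\gamma$, the two bounds are within a factor $O(\log^{1/3}n)$ of each other.
\end{theorem}

\begin{example}
Take $\gamma=1/n$. For a fixed small $\eps$, the bound \eqref{eq:hg} has order $n^4\log^3n$, while the true sample complexity has order $n^{2/3}\log^{1/3}n$. Thus there can be far fewer voters than candidates. For $\eps=1/n$, the two orders are $n^6\log^3n$ and $n^{7/4}\log^{1/4}n$.
\end{example}

\section{Structure discovery I: testing a triplet}\label{sec:test}

We do not need to estimate $I_{i;j,j'}$. We only need to distinguish the value zero from values above $\eps$. To do so, we compare the distribution of $\sigma(i)$ given an outcome of $Y_{jj'}$ with its unconditional distribution. We first describe the comparison for Poisson counts.

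\subsection{Betting on one rank}

Let $U,U'\sim\Poi(a)$ and $V,V'\sim\Poi(b)$ be independent. We use the primed counts to guess which mean is larger, and bet a fraction $t$ on that guess:
\begin{equation}\label{eq:bet}
\rho=\frac{U'-V'}{U'+V'}\quad(\text{with }0/0=0),\qquad W(t)=(1+t\rho)^U(1-t\rho)^V .
\end{equation}

\begin{lemma}\label{lem:bet}
There are absolute constants $K_0$ and $t_0\in(0,1/2]$, with $K_0t_0^2\le1$, such that for $0<t\le t_0$,
\[
\log\E\frac1{W(t)}\le-\frac t8\cdot\frac{(a-b)^2}{1+a+b}+K_0t^2\min(1,b^2).
\]
If $a=b$, then $\E W(t)=1$. (Proof in Appendix~\ref{app:bet}.)
\end{lemma}

\subsection{Combining the ranks}

Let $L\ge1$, $M>0$ and $0<q\le1$ be known. Let $a,b\in[0,\infty)^n$ be unknown, with $\sum_rb_r=qM$. For each rank $r$ we observe
\[
U_r,U_r'\sim\Poi(a_r),\qquad V_r,V_r'\sim\Poi(b_r),\qquad N_r\sim\Poi(b_r/q),
\]
all independent. In the application, $q$ is comparable to the probability of the outcome on which we condition. The counts $N_r$ exploit the larger supply of unconditional samples when that outcome is rare. Put
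\[
d=\max(1,n/L),\qquad w=\min(n,M),\qquad\beta=\max(q,d^{-1/8}),\qquad\kappa=6d,
\]
and let $t_1=t_0/\sqrt d$ and $t_2=t_0\min(1,\beta^{-1}\sqrt{L/w})$. Let $W_r$ be the bet \eqref{eq:bet} at rank $r$. Obtain $F_r\sim\Poi(b_r/\beta)$ by keeping each of the $N_r$ points with probability $q/\beta$. The \emph{Poisson test} rejects if any of the following holds:
\begin{enumerate}
\item[(T1)] $\prod_rW_r(t_1)\ge e^L$;
\item[(T2)] $\prod_{r:F_r=0}W_r(t_2)\ge e^L$;
\item[(T3)] $\kappa q\le1$ and $\sum_r(U_r-\kappa qN_r)_+\ge2L$.
\end{enumerate}
These rules detect, in turn, discrepancies at frequent ranks, at infrequent ranks, and at ranks where $a_r/b_r$ is very large. Write $\psi(a,b)=a\log(a/b)-a+b\ge0$.

\begin{lemma}\label{lem:poisson}
If $a=b$, the Poisson test rejects with probability at most $3e^{-L}$. There is an absolute constant $K_1$ such that it rejects with probability at least $1-e^{-L}$ if $a_r\le b_r/q$ for all $r$ and
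\begin{equation}\label{eq:signal}
\Psi:=\sum_r\psi(a_r,b_r)\ge K_1\Big((n^2Lw)^{1/4}+Ld^{2/3}+L\log(e/q)\Big).
\end{equation}
(Proof in Appendix~\ref{app:poisson}.)
\end{lemma}

\subsection{Testing from samples}

\begin{proposition}\label{prop:test}
Let $(R,Y)$ take values in $\{1,\dots,n\}\times\{\pm1\}$, and let $L\ge1$. There is a test on $2m$ i.i.d.\ samples, depending only on $n,m,L$, with the following properties. If $R$ and $Y$ are independent, it rejects with probability at most $6e^{-L}$. If $I(R;Y)>\eps$ for some $\eps\le1/2$, and
\[
m\ge K\big(\Phi(L)+L\log(1/\eps)/\eps\big),
\]
it rejects with probability at least $1-2e^{-L}$.
\end{proposition}

\begin{proof}
Let $P$ be the law of $R$ and $P_y$ its law given $Y=y$. For each $y\in\{\pm1\}$, let $m_y$ be the number of samples with $Y=y$ among the first $m$. If $m_y>0$, run the Poisson test with
\[
q=\frac{m_y}{2m},\qquad M=\frac m6,\qquad a=qMP_y,\qquad b=qMP .
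\]
Given the first $m$ values of $Y$, we have $m_y$ independent draws from $P_y$. The last $m$ samples are independent draws from $P$. We form $U,U'$ from the first supply and $V,V',N$ from the second, by counting ranks in disjoint batches of independent Poisson sizes. The total demands on the two supplies are Poisson, with means $m_y/6$ and at most $m/3$. If a supply runs out, that run does not reject. The full test rejects if either run does. Its error under independence is at most $6e^{-L}$ by Lemma~\ref{lem:poisson}.

Now let $I(R;Y)>\eps$. For some $y$, with $p=\Pr(Y=y)$, we have $p\KL(P_y\|P)>\eps/2$. Since $P_y\le P/p$, it follows that $p\log(1/p)>\eps/2$. The inequality $\log x\le\sqrt x$ gives $p>\eps^2/4$, and hence $p\ge\eps/(8\log(1/\eps))$. So $mp\ge KL/8$. If $K$ is large, Chernoff bounds show that, except with probability $e^{-L}$, we have $p/4\le q\le p$ and neither supply runs out.

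For such $q$ we have $a\le b/q$ and $\Psi=qM\KL(P_y\|P)\ge m\eps/48$. It remains to compare $m\eps$ with the three terms of \eqref{eq:signal}. First, $m\ge K\Phi(L)$ implies $(m\eps)^4\ge K^3n^2L\min(n,m)$. Second, $Ld^{2/3}\le L+\eps\Phi(L)$. Third, $\log(e/q)=O(\log(1/\eps))$. Thus \eqref{eq:signal} holds when $K$ is large.
\end{proof}

\section{Structure discovery II: algorithms}\label{sec:alg}

Set $L=\log(6n^3/\gamma)$. Call a triplet $(i;j,j')$ \emph{flagged} if the test of Proposition~\ref{prop:test} rejects for the pair $(\sigma(i),Y_{jj'})$. All tests use the same rankings. Given $K\,S(n,\eps,\gamma)$ rankings, a union bound shows that with probability at least $1-\gamma$,
\begin{equation}\label{eq:good}
\text{every triplet with $I_{i;j,j'}>\eps$ is flagged, and no triplet with $I_{i;j,j'}=0$ is.}
\end{equation}

\subsection{Three pairs of anchors}

Huang and Guestrin observed that two items known to lie on the same side, which they call anchors, can be used to classify all the others. Among any three items, two lie on the same side. So three candidate partitions suffice, and the next lemma lets us choose among them.

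\begin{lemma}\label{lem:separate}
If $n\ge5$, then for any two distinct partitions there is a triplet that is internal to one and crosses the other.
\end{lemma}

\begin{proof}
Let $X$ be a side of the first partition with $|X|\ge3$. If the second partition splits $X$, then some triplet in $X$ crosses it. Otherwise $X$ is a proper subset of a side $X'$ of the second partition, and we take $j,j'\in X$ and $i\in X'\setminus X$.
\end{proof}

The algorithm has two steps.
\begin{enumerate}
\item For each pair $\{j,j'\}\subset\{1,2,3\}$, collect $j$, $j'$ and all $i$ for which $(i;j,j')$ is flagged. If this is a proper subset of the items, it forms a candidate partition with its complement.
\item While two distinct candidates remain, test a triplet given by Lemma~\ref{lem:separate}. If it is flagged, discard the candidate that it crosses. Otherwise discard the other one. Return the surviving candidate, or any partition if there were no candidates.
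\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Assume \eqref{eq:good}. Every triplet internal to $\{A,B\}$ is then flagged, and no crossing triplet is. A pair of anchors on the same side therefore produces $\{A,B\}$, and this candidate is never discarded.

The algorithm runs at most $3n$ tests. Each test reads three entries of every ranking and visits only the ranks that occur. Counting a random draw as one operation, a test costs $O(m)$ operations, and the total is $O(mn)$.
\end{proof}

This running time is linear in the size of the input. The Anchors method of \citet{hg10} takes time $O(mn^3)$.

\subsection{An objective function and a weaker assumption}

The original guarantee concerns the minimizer of a sum over crossing triplets. Our bound also holds in that form. Let $\hat{\mathcal F}(A')$ be the number of flagged triplets that cross the partition formed by $A'$ and its complement.

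\begin{corollary}\label{cor:weak}
Let $\eps\le1/2$ and let $A,B$ be riffle independent. Suppose that every other partition with the same side sizes is crossed by at least one triplet with $I_{i;j,j'}>\eps$. Given $K\,S(n,\eps,\gamma)$ rankings, with probability at least $1-\gamma$ the partition $\{A,B\}$ is the unique minimizer of $\hat{\mathcal F}$ among partitions with these sizes.
\end{corollary}

\begin{proof}
Under \eqref{eq:good}, $\hat{\mathcal F}$ is zero at $\{A,B\}$ and at least one at every competitor.
\end{proof}

For $n\ge5$, strong connectivity implies this assumption, since every competitor splits the larger side $B$. The corollary includes the case $k=n/2$, where the margin $(n-k)(n-2k)\eps$ used in the arXiv proof of \eqref{eq:hg} vanishes. Together with Theorem~\ref{thm:main}(b), it shows that for $\gamma\le1/n$, having all internal triplets informative saves only a constant factor over having one informative triplet per competitor.

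\section{Structure discovery III: lower bounds}\label{sec:lower}

The two terms of Theorem~\ref{thm:main}(b) have different causes. Dependence may be carried by rare events, or it may be spread over many ranks that are seldom seen twice.

\subsection{Dependence carried by rare events}

\begin{proposition}\label{prop:rare}
In the range of Theorem~\ref{thm:main}(b), $m^*\ge c\,\eps^{-1}\log(1/\eps)\log(n/\gamma)$.
\end{proposition}

\begin{proof}
Let $p=100\eps/\log(1/\eps)$. We divide the items into fixed groups. If $k\ge\sqrt n$, the groups are single items, all called full, and $A$ may be any $k$-set. If $k<\sqrt n$, there are $\lfloor n/k\rfloor$ full groups of size $k$ and at most one smaller group, and $A$ may be any full group.

To draw a ranking, start from the identity. First, independently for each group and with probability $p$, permute its items uniformly among their ranks. Then each side with more than one group \emph{fires} independently with probability $p$. A side that fires selects each of its groups with probability $1/2$, and permutes all selected items uniformly among their ranks. The interleaving is constant and the sides are independent, so they are riffle independent.

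Consider an internal triplet. Let $E_1$ be the event $\sigma(i)\ne i$, and let $E_2$ be the event that $j,j'$ are in the opposite order from the identity. Then $\Pr(E_1)\le2p$ and $\Pr(E_2)\le3p$. With probability at least $p/8$, the last permutation applied to the side involves all three items, and then $E_1\cap E_2$ has probability at least $1/3$. Put $x=\Pr(E_1\cap E_2)\ge p/24$. Data processing gives, for small $\eps$,
\[
I_{i;j,j'}\ge x\log\frac{x}{\Pr(E_1)\Pr(E_2)}-x\ge\frac p{24}\Big(\log\frac1{144p}-1\Big)>\eps .
\]

With probability at least $(1-p)^{2m}\ge e^{-4pm}$, no side fires in any of $m$ samples. On this event the law of the data does not depend on $A$. Comparing two partitions gives $2\gamma\ge e^{-4pm}$, so $m^*\ge c\log(1/\gamma)/p$.

Next suppose that $m\le(\log_2n)/(80p)$. Draw $A$ uniformly from its allowed values. Reveal to the estimator which sides fired in each sample, which groups they selected, and all permutations used. This record has the same probability under every $A$ compatible with it. All compatible partitions are therefore equally likely given the record. (A partition arises from two compatible sets only if $k=n/2$ and nothing was selected, and then every partition does.)

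By Markov's inequality, with probability at least $0.9$ there are at most $(\log_2n)/4$ firings. Given such firings, each group independently escapes selection with probability at least $n^{-1/4}$. A side that can fire has at least $\sqrt n-2$ full groups. So for large $n$, with probability at least $0.8$, both sides contain a full group that was never selected. Exchanging these two groups gives a second compatible partition. The error probability is then at least $0.4>\gamma$. Hence $m^*\ge c(\log n)/p$ as well.
\end{proof}

\subsection{Dependence spread over many ranks}

\begin{definition}
A random pair $(R,Z)\in\{0,\dots,s\}\times\{\pm1\}$ is an \emph{$\eta$-link} if $\Pr(R\ne0)\le1/20$, $\E[Z\mid R=0]=0$, and $|\E[Z\mid R]|\le1/2$, with equality on a set of values of $R$ of probability $\eta$. We call these values \emph{light}.
\end{definition}

A link can be hard to tell from an independent pair. The next lemma is a version of the usual construction with heavy and light symbols from distribution testing. It holds at a fixed sample size, which allows us to place several links in one ranking.

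\begin{lemma}\label{lem:link}
Let $s\ge2$, $m\ge1$, $0<\eta\le1/40$ and $\eta m\le s/120$. There is a prior on $\eta$-links with the following property. Let $Q_1$ be the law of $m$ i.i.d.\ draws from a link chosen from the prior. Let $Q_0$ be the law obtained by replacing the $m$ signs with independent fair signs. Then
\[
\KL(Q_0\|Q_1)\le1+\frac{K(\eta m)^4}{s^2\min(m,s)} .
\]
(Proof in Appendix~\ref{app:link}.)
\end{lemma}

\subsection{Hiding a partition behind four links}

We divide the items into four \emph{cells} $C_1,C_2,D_1,D_2$, where $|D_1|=|D_2|\ge1$, $|C_1|+|D_1|=k$ and $C_2\ne\emptyset$. The cell $C_1$ may be empty. There are two ways to match the $C$ cells with the $D$ cells. They give the distinct partitions
\[
\{C_1\cup D_1,\ C_2\cup D_2\}\qquad\text{and}\qquad\{C_1\cup D_2,\ C_2\cup D_1\},
\]
both with side sizes $k$ and $n-k$. Each cell $G$, empty or not, has a \emph{state} $(R_G,Z_G)\in\{0,\dots,s\}\times\{\pm1\}$. We write $G'$ for the partner of $G$ in a matching.

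We will arrange that the rank of every item of $G$ reveals $R_G$, and that every comparison within a side usually copies one of the two signs of that side. Linking $R_G$ to $Z_{G'}$ then makes all triplets between $G$ and $G'$ informative at once. The whole ranking, however, says no more about the matching than the four links do.

\begin{lemma}\label{lem:embed}
Let $n\ge n_0$, $1\le k\le n/2$ and $s=\lfloor n/200\rfloor$. There are cells as above and a single randomized rule mapping the four states to a ranking, such that the following holds for both matchings. If the four pairs $(R_G,Z_{G'})$ are independent $\eta$-links, then the two unions of matched cells are riffle independent and $10^{-5}\eta$-connected. (Proof in Appendix~\ref{app:embed}.)
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $L=\log(1/\gamma)$ and $m=m^*$. By Proposition~\ref{prop:rare}, it remains to prove $m\ge c\Phi(L)$. If $L>n$, then $\Phi(L)\le L/\eps$ and that proposition suffices. If $L<20$, a majority vote over a constant number of repetitions reduces the error to $e^{-20}$. We may therefore assume $20\le L\le n$.

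Let $\eta=10^5\eps$, which is at most $1/40$ for small $\eps_0$. If $\eta m>s/120$, then $m\ge cn/\eps\ge c\Phi(L)$. Otherwise, draw four links independently from the prior of Lemma~\ref{lem:link}. Let $\mathbb P_1$ and $\mathbb P_2$ be the laws of $m$ samples of the four states under the two matchings. Replacing all signs by independent fair signs turns both into the same law $\mathbb P_0$. By independence of the links,
\[
\KL(\mathbb P_0\|\mathbb P_1)=\KL(\mathbb P_0\|\mathbb P_2)=4\KL(Q_0\|Q_1).
\]

Apply the rule of Lemma~\ref{lem:embed} to each sample and run the estimator. For every value of the links, the resulting ranking distribution satisfies our assumptions. So the event that the first partition is returned has probability at least $1-\gamma$ under $\mathbb P_1$ and at most $\gamma$ under $\mathbb P_2$. This event or its complement has probability at least $1/2$ under $\mathbb P_0$. Data processing gives
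\[
\frac L2-\log2\le4\KL(Q_0\|Q_1)\le4+\frac{4K(\eta m)^4}{s^2\min(m,s)} .
\]
Since $L\ge20$, we get $(\eps m)^4\ge cLn^2\min(m,n)$. The cases $m\le n$ and $m>n$ give the two expressions in $\Phi(L)$.
\end{proof}

\section{Related work}\label{sec:related}

\subsection{Learning structured models}
Riffled independence was introduced by \citet{hg09}. The tripletwise mutual informations, strong connectivity and anchors are from \citet{hg10}. We know of no earlier lower bound for their recovery problem. For tree-structured graphical models, \citet{bgpv} showed that testing mutual information instead of estimating it improves the dependence on $\eps$ from about $1/\eps^2$ to about $1/\eps$. Our upper bound follows the same principle.

\subsection{Independence testing}
The exponents of $n$ and $\eps$ in $\Phi$ appear in the work of \citet{dk} on closeness testing in Hellinger distance. \citet{sst} obtained them for mutual information testing at constant confidence, up to logarithmic factors. \citet{svet} removed the logarithms for independence testing in Hellinger distance. \citet{dgkpp} found the optimal dependence on the error probability for testing in total variation.

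These tests can be used in Section~\ref{sec:alg}. For a rank and a binary variable, mutual information $\eps$ guarantees a separation of order $\eps'=\eps/\log(1/\eps)$ in both squared Hellinger distance and total variation. With $L=\log(n/\gamma)$, the tests of Svetlichnyy (repeated $O(L)$ times) and of Diakonikolas et al.\ then give sample sizes of order
\[
L\min\left\{\frac{n^{2/3}}{(\eps')^{4/3}},\frac{n^{3/4}}{\eps'}\right\}
\qquad\text{and}\qquad
\frac{n^{2/3}L^{1/3}}{(\eps')^{4/3}}+\frac{\sqrt{nL}+L}{(\eps')^2},
\]
respectively. For fixed $\eps$, the second already has the order of Theorem~\ref{thm:main}(a). Neither has that order uniformly in $\eps$. The lower bounds in these papers concern a single pair of variables, and do not apply directly to a learner who sees a whole ranking with all internal triplets informative. Lemma~\ref{lem:embed} supplies the missing step.

\subsection{Techniques}
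Separating frequent from infrequent symbols, and hiding light symbols among heavy ones, go back to \citet{batu}. The prior in Lemma~\ref{lem:link} is modeled on those of \citet{dk} and \citet{sst}. The use of KL divergence for small error probabilities follows \citet{dgkpp}. The benefit of unequal sample sizes was studied by \citet{bv}. Our statistics use testing by betting \citep{sr} and sample splitting, which \citet{ghp} used to construct minimax tests. The orders in Appendix~\ref{app:embed} are built by the classical matching argument for extending Latin rectangles.

\section{Conclusions}

Under third-order strong connectivity, we have determined the number of rankings needed to recover a riffle independent partition with probability at least $1-1/n$. Up to constants, this number does not depend on the sizes of the sides, and a linear time algorithm attains it.

One gap remains. For $\gamma>1/n$, the upper bound contains $\Phi(\log(n/\gamma))$ and the lower bound contains $\Phi(\log(1/\gamma))$. We do not know whether the resulting factor, which is $O(\log^{1/3}n)$, can be removed. We have also made no attempt to optimize the constants.

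\appendix

\section{Analysis of the test}

\subsection{Proof of Lemma~\ref{lem:bet}}\label{app:bet}

Recall that $\E x^U=e^{a(x-1)}$. Hence $\E[W(t)\mid\rho]=e^{t\rho(a-b)}$, which equals one if $a=b$.

For the inequality we may assume $\lambda=a+b>0$. Put $\delta=(a-b)/\lambda$ and $g=(a-b)^2/(1+\lambda)$, so that $g\le\min(\lambda^2\delta^2,\lambda\delta^2)$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
\[
\E[1/W(t)\mid\rho]\le e^{\Xi},\qquad\Xi=-t\lambda\delta\rho+2t^2\lambda\rho^2 .
\]
Given $U'+V'=l\ge1$, the variable $\rho$ is an average of $l$ independent signs of mean $\delta$. In particular, $\E\rho=\delta(1-e^{-\lambda})$.

Suppose that $\lambda\le1$. Then $|\Xi|\le2t\lambda|\rho|\le1$, $\E\rho^2\le\lambda$, and $1-e^{-\lambda}\ge\lambda/2$. Therefore
\[
\E e^\Xi\le1+\E\Xi+\E\Xi^2\le1-tg/2+6t^2\lambda^2 .
\]

Suppose that $\lambda>1$. We have $\Pr(U'+V'<\lambda/2)\le e^{-\lambda/8}$. For $0<x\le2\sqrt\lambda$, Hoeffding's inequality then gives
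\[
\Pr\big(\sqrt\lambda\,|\rho-\delta|>x\big)\le e^{-\lambda/8}+2e^{-x^2/4}\le3e^{-x^2/32},
\]
and for larger $x$ this probability is zero. So $\zeta=\sqrt\lambda(\rho-\E\rho)$ is centered and sub-Gaussian with an absolute constant. Consequently $\E e^{u\zeta}\le e^{Ku^2}$ for all $u$, and $\E e^{u^2\zeta^2}\le e^{Ku^2}$ for $|u|\le c$ \citep[Proposition~2.5.2 and Lemma~2.6.8]{versh}. Also
\[
\Xi\le-t\lambda\delta^2/2+4t^2\lambda\delta^2-t\sqrt\lambda\,\delta\zeta+4t^2\zeta^2 .
\]
By the Cauchy--Schwarz inequality, $\log\E e^\Xi\le-t\lambda\delta^2/2+Kt^2\lambda\delta^2+Kt^2$.

In both cases, $\log\E[1/W(t)]\le-tg/4+Kt^2\min(1,\lambda^2)$ for small $t_0$. If $a\le2b$, then $\lambda\le3b$. If $a>2b$, then $a-b\ge\lambda/3$ and so $g\ge\min(1,\lambda^2)/18$. Thus $\min(1,\lambda^2)\le9\min(1,b^2)+18g$. Decreasing $t_0$ once more proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

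\paragraph{False rejections.}
Let $a=b$. The products in (T1) and (T2) have mean one, so each reaches $e^L$ with probability at most $e^{-L}$. For (T3), assume $\kappa q\le1$. Considering $U_r=0$ and $U_r\ge1$ separately gives
\[
e^{(U_r-\kappa qN_r)_+}\le1+d^{-1}(ed)^{U_r}e^{-\kappa qN_r}.
\]
As $1-e^{-\kappa q}\ge\kappa q/2$, the right side has mean at most $1+d^{-1}e^{b_r(ed-\kappa/2)}\le1+1/d$. The exponential of the sum in (T3) therefore has mean at most $e^{n/d}\le e^L$. So (T3) also has probability at most $e^{-L}$.

\paragraph{Three classes of ranks.}
Now assume $a\le b/q$ and \eqref{eq:signal}. Ranks with $b_r=0$ have $a_r=0$ and can be ignored. Call $r$ \emph{extreme} if $a_r>8\kappa b_r$. Call any other rank \emph{frequent} if $\max(a_r,b_r)>\beta$, and \emph{infrequent} otherwise. One of the three classes contributes at least $\Psi/3$ to $\Psi$.

Let $\nu=\log(e/\beta)$, $h_r=(a_r-b_r)^2/(a_r+b_r)$ and $g_r=(a_r-b_r)^2/(1+a_r+b_r)$. Note that $\nu\le Kd^{1/24}$ and $\beta\nu^2\le K$. For every rank that is not extreme,
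\begin{equation}\label{eq:psi}
\psi(a_r,b_r)\le K\nu h_r .
\end{equation}
Indeed, if $a_r\le2b_r$, then $\psi\le(a_r-b_r)^2/b_r\le3h_r$. Otherwise $h_r\ge a_r/6$ and $\psi\le a_r\log(a_r/b_r)$, while $a_r/b_r\le\min(48d,1/q)\le48\beta^{-8}$.

For (T1) and (T2), it suffices to show that the reciprocal of the product has mean at most $e^{-2L}$. Markov's inequality then bounds the probability of not rejecting by $e^{-L}$.

\paragraph{Frequent ranks.}
Suppose that these contribute $\Psi/3$. Each has $g_r\ge\beta h_r/2$. By \eqref{eq:psi} and \eqref{eq:signal},
\[
\sum_rg_r\ge c\beta\Psi/\nu\ge cd^{-1/6}\Psi\ge cK_1L\sqrt d .
\]
By Lemma~\ref{lem:bet}, the logarithm of the mean reciprocal in (T1) is at most
\[
-\frac{t_1}8\sum_rg_r+K_0t_1^2n\le-cK_1L+L,
\]
which is at most $-2L$ for large $K_1$.

\paragraph{Infrequent ranks.}
Suppose that these contribute $\Psi/3$. Rank $r$ enters (T2) with probability $f_r=e^{-b_r/\beta}$, independently of its bet. By Lemma~\ref{lem:bet} and $K_0t_0^2\le1$, its factor in the mean reciprocal is at most
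\[
1-f_r\big(1-e^{-t_2g_r/8}\big)+2K_0t_2^2f_rb_r^2 .
\]
Since $x^2e^{-x}\le\min(1,x)$ and $q\le\beta$, we have $\sum_rf_rb_r^2\le\beta^2\min(n,qM/\beta)\le\beta^2w$. So the last terms sum to at most $2L$.

An infrequent rank has $f_r\ge1/e$ and $(a_r-b_r)^2/3\le g_r\le1$. Since $h_r\le|a_r-b_r|$, \eqref{eq:psi} and the Cauchy--Schwarz inequality show that the sum of $(a_r-b_r)^2$ over these ranks is at least $c\Psi^2/(\nu^2n)$. The logarithm of the mean reciprocal is therefore at most
\[
-c\,t_2\frac{\Psi^2}{\nu^2n}+2L .
\]
If $t_2=t_0$, we use $\Psi^2/n\ge K_1^2Ld^{1/3}$ and $\nu\le Kd^{1/24}$. Otherwise we use $\Psi^2/n\ge K_1^2\sqrt{Lw}$ and $\beta\nu^2\le K$. In both cases the display is at most $-cK_1^2L+2L\le-2L$.

\paragraph{Extreme ranks.}
Suppose that these contribute $\Psi/3$. Then $8\kappa<1/q$, so (T3) is in force. Let $\alpha$ be the sum of $a_r$ over the extreme ranks. Each has $\psi\le a_r\log(1/q)$, so $\alpha\ge K_1L/3$. The sum in (T3) is at least $X=\sum_{r\text{ extreme}}(U_r-\kappa qN_r)$. Since $e^{\kappa q}-1\le2\kappa q$,
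\[
\log\E e^{-X}\le-\frac\alpha2+2\kappa\sum_{r\text{ extreme}}b_r\le-\frac\alpha4 .
\]
Thus $\Pr(X<2L)\le e^{2L-\alpha/4}\le e^{-L}$ for large $K_1$. \qed

\section{Constructions for the lower bound}

\subsection{Proof of Lemma~\ref{lem:link}}\label{app:link}

Let $J=\min(m,\lfloor s/2\rfloor)$, $u=1/(40m)$ and $v=\eta/(s-J)$. Choose a uniformly random $J$-subset $H$ of $\{1,\dots,s\}$ and independent fair signs $\xi_1,\dots,\xi_s$. A value $r\in H$ has probability $u$ and comes with a fair sign $Z$. A nonzero value $r\notin H$ has probability $v$ and satisfies $\E[Z\mid R=r]=\xi_r/2$. The value $0$ takes the remaining mass and comes with a fair sign. Since $Ju+\eta\le1/20$, this is an $\eta$-link. Put $\theta=3v/(2u)$, so that $\theta\le120\eta m/s\le1$.

Write the sample as $(R_1,Z_1),\dots,(R_m,Z_m)$. Let $\mu_l$ be the mean of $Z_l$ under $Q_1$ given $R_1,\dots,R_m$ and $Z_1,\dots,Z_{l-1}$. Then $|\mu_l|\le1/2$. The sequence $R_1,\dots,R_m$ has the same law under $Q_0$ and $Q_1$, so the chain rule gives
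\begin{equation}\label{eq:chain}
\KL(Q_0\|Q_1)=\E_{Q_0}\sum_l-\tfrac12\log(1-\mu_l^2)\le\E_{Q_0}\sum_l\mu_l^2 .
\end{equation}
Let $n_r$ be the number of occurrences of $r$, and let $T=\sum_{r\ge1}n_r$. We have $\mu_l=0$ if $R_l=0$. By the symmetry of the $\xi_r$, we also have $\mu_l=0$ if the value $R_l$ occurs only once.

Suppose that $T\le J/2$, $R_l=r\ne0$ and $n_r\ge2$. Given the conditioning above, the posterior weight of $H$ under $Q_1$ is proportional to $\prod_{x\in\{1,\dots,s\}\setminus H}\omega_x$, where
\[
\omega_x=(v/u)^{n_x}\ \E_{\xi_x}\prod_{l'<l:\,R_{l'}=x}(1+\xi_xZ_{l'}/2)\le\theta^{n_x}.
\]
Unseen values have $\omega_x=1$. Every set $H$ that omits $r$ contains at least $J/2$ unseen values. Exchanging one of them for $r$ gives a set $H'$, and the weight of $H$ is $\omega_r$ times that of $H'$. Each $H'$ arises in at most $s$ ways. By double counting, the posterior probability that $r\notin H$ is at most $2s\omega_r/J$. Hence $|\mu_l|\le s\theta^2/J$. On the event $T\le J/2$ we obtain
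\[
\sum_l\mu_l^2\le\frac{s^2\theta^4}{2J}\le\frac{K(\eta m)^4}{s^2\min(m,s)} .
\]

On the event $T>J/2$ we use $\sum_l\mu_l^2\le T$. The variable $T$ is binomial with mean $J/40+\eta m\le J/20$. On this event $(T-\E T)^2\ge0.4JT$, so it contributes at most $\operatorname{Var}(T)/(0.4J)<1$ to \eqref{eq:chain}. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

The rule may use auxiliary randomness, independent of the states. We will check two properties for every pair of matched cells $G,G'$ and every triplet with $i\in G$ and $j,j'\in G\cup G'$. Write $Y=Y_{jj'}$.
\begin{enumerate}
\item[(P1)] There is an event of probability at least $0.98$, determined by the auxiliary randomness, on which $R_G=R_{G'}=0$ forces $Y$ to equal a fixed one of $\pm Z_G,\pm Z_{G'}$.
\item[(P2)] There is an event $E$ of probability at least $0.004$, determined by $Z_G$ and the auxiliary randomness, such that the following holds for every $r\ne0$. The event $E_r=E\cap\{R_G=r\}$ is determined by $\sigma(i)$. Given $E_r$, the comparison $Y$ equals a fixed function of the state of $G'$ with probability at least $0.98$.
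\end{enumerate}

\paragraph{The properties imply strong connectivity.}
Given $R_G=R_{G'}=0$, both signs are fair. By (P1), $Y$ has conditional mean zero on an event of probability at least $0.88$. Hence $|\E Y|\le0.12$.

Let $r$ be a light value of $R_G$ and condition on $E_r$. The links are independent, so $Z_{G'}$ has mean $\pm1/2$. Every $\pm1$-valued function of $Z_{G'}$ thus has mean at least $1/2$ in absolute value. For each $z$ we have $\Pr(Z_G=z)\ge0.475$ and
\[
\Pr(R_{G'}\ne0\mid Z_G=z)\le\frac{0.05\cdot0.75}{0.475}<0.1 .
\]
By (P2), $Y$ therefore equals a fixed function of $Z_{G'}$ except with conditional probability $0.12$. It follows that $|\E[Y\mid E_r]|\ge0.5-0.24=0.26$.

The events $E_r$ with $r$ light are disjoint, are determined by $\sigma(i)$, and have total probability $\eta\Pr(E)$. Data processing and Pinsker's inequality give
\[
I_{i;j,j'}\ge\frac12\sum_{r\text{ light}}\Pr(E_r)\big(\E[Y\mid E_r]-\E Y\big)^2\ge\frac12(0.004\eta)(0.14)^2>10^{-5}\eta .
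\]

\paragraph{Orders that every item identifies.}
An \emph{order} of a cell $G$ is a bijection from $G$ to $\{1,\dots,|G|\}$. Fix one order of each cell and call it natural. Let $\Delta$ be a finite symmetric set of integers. Suppose that $x$ orders of $G$ are given and that $|\Delta|(x+s)\le|G|/2$. Then there are further orders $\pi_1,\dots,\pi_s$ such that, for every $r$ and every $i\in G$,
\begin{equation}\label{eq:hall}
\pi_r(i)-\pi(i)\notin\Delta\quad\text{whenever $\pi$ is a given order or $\pi=\pi_{r'}$ with $r'\ne r$.}
\end{equation}
To see this, choose them one at a time. At each step, every item has at most $|G|/2$ forbidden positions and every position has at most $|G|/2$ forbidden items. Hall's theorem then gives a perfect matching of allowed pairs.

\paragraph{The case $k>n/10$.}
Let $|D_1|=|D_2|=2\lfloor k/4\rfloor$. All four cells have at least $n/20-2$ items. Each cell is given a fixed set of ranks. From first to last, these are half of the ranks of $D_1$, half of those of $D_2$, the ranks of $C_1$, those of $C_2$, the other half of $D_2$, and the other half of $D_1$.

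A cell fills its ranks in natural order if its state is $(0,+1)$, and in reverse order if its state is $(0,-1)$. If $R_G=r\ne0$, it uses the order $\pi_r$ from \eqref{eq:hall}, applied to these two orders with $\Delta=\{0\}$.

For either matching, the interleaving is constant and the two relative rankings depend on independent states. This proves riffled independence. When $R_G=R_{G'}=0$, a comparison within a cell is plus or minus the sign of that cell. A comparison between a $C$ cell and a $D$ cell is plus or minus the sign of the $D$ cell, because reversal exchanges its halves. This is (P1). By \eqref{eq:hall}, $\sigma(i)$ determines $R_G$, and a nonzero value of $R_G$ fixes the ranks of all items of $G$. So (P2) holds with $E$ the sure event.

\paragraph{The case $k\le n/10$: the rule.}
A small cell has too few ranks of its own to encode $s$ values, so we let it move through a large one. Let $C_1=\emptyset$ and $|D_1|=|D_2|=k$. Write $C=C_2$ and $x_0=\lfloor|C|/2\rfloor$. The rule has three parts.

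\emph{The order of $C$.} If $R_C=0$ and $|C|$ is even, use the natural order if $Z_C=1$ and its reverse otherwise. If $R_C=0$ and $|C|$ is odd, choose a \emph{spare} uniformly among the first $100$ items of $C$. List the other items in natural or reverse order according to $Z_C$, and put the spare last. This describes at most $200$ orders. If $R_C=r\ne0$, use an order $\pi_r$ specified below.

\emph{The order of a cell $D\in\{D_1,D_2\}$.} Number its items $1,\dots,k$, and let $i_0=(k+1)/2$. If $k\ge3$ is odd, exchange items $i_0$ and $i_0+1$ with probability $1/100$, using a separate coin for each cell. Reverse the resulting list if $Z_D=-1$. The list fills $k$ \emph{slots}. Slot $t$ is called low, middle or high according to whether $t<i_0$, $t=i_0$ or $t>i_0$.

\emph{The positions of the slots.} Let gap $x$ be the place just after the $x$th item in the order of $C$. If $R_D=0$, all slots of $D$ go in gap $x_0$. If $R_D=r\ne0$, then with $\ell=k+s$ they go in the following gaps:
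\[
\begin{array}{c|ccc}
 &\text{low}&\text{middle}&\text{high}\\\hline
D_1&x_0-3\ell-r&x_0-2\ell-r&x_0-\ell-r\\
D_2&x_0+\ell+r&x_0+2\ell+r&x_0+3\ell+r
\end{array}
\]
Within a gap, slots appear in increasing order, with $D_1$ before $D_2$. Since $3\ell+s\le0.32n$ and $x_0\ge0.4n-1$, all these gaps lie between $101$ and $2x_0-101$ for large $n$. Slot $t$ in gap $x$ receives rank $x+t$ for $D_1$, and rank $x+k+t$ for $D_2$.

\paragraph{The case $k\le n/10$: riffled independence.}
Let $D$ be the partner of the empty cell $C_1$, so that $D$ is one side. The interleaving is a function of $R_D$. The relative ranking of $D$ is a function of $Z_D$ and the coin of $D$. The relative ranking of the other side is a function of its own two states, its coin and the spare. The variables $R_D$ and $Z_D$ belong to two different links, and the other side uses the remaining two links. So the three components are independent.

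\paragraph{The case $k\le n/10$: the two properties.}
Let $R_C=0$, and consider an item of $C$ that is not the spare. Its position in the order of $C$ can depend on the choice of spare only if it is one of the first $100$ items. In that case it lies before all the gaps used when $Z_C=1$, and after all of them when $Z_C=-1$. In every case, then, whether the item precedes a given gap in use is a function of $Z_C$ alone. For gap $x_0$, the answer changes with $Z_C$.

Call the auxiliary randomness \emph{regular} for $j,j'$ if neither item is the spare and neither lies in a cell whose coin made an exchange. This has probability at least $0.98$. When it holds, $Y$ is a fixed function of the two states of the side. If both $R$ values are zero, this function is $\pm Z_D$ when both items lie in $D$, and $\pm Z_C$ otherwise. This proves (P1).

Let $i\in C$. The rank $\sigma(i)$ is the position of $i$ in the order of $C$ plus the number of slots before it. The six groups of slots always appear in the same order, so this number lies in a fixed set $\Sigma$ of size at most $7$. We choose $\pi_1,\dots,\pi_s$ by \eqref{eq:hall}, with $\Delta=\Sigma-\Sigma$ and with the orders used for $R_C=0$ as the given ones. This is possible because $49(200+s)\le|C|/2$ for large $n$. Then $R_C=r$ holds exactly when $\sigma(i)\in\pi_r(i)+\Sigma$. Given $R_C=r$, the sign $Z_C$ has no effect on the ranking. So (P2) holds with $E$ the sure event.

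Finally let $i\in D$. There are four possibilities: $R_D=0$, or $R_D\ne0$ and $i$ is in a low, middle or high slot. By the choice $\ell=k+s$, they give disjoint ranges for $\sigma(i)$. Each item can occupy at most one slot of each type. Hence $\sigma(i)$ determines $R_D$, and it also determines the slot of $i$ when $R_D\ne0$. We choose $E$ as follows.
\begin{itemize}
\item If $k=1$, let $E$ be the sure event.
\item If $i$ is one of the two items that the coin can exchange, let $E$ be the event that $i$ occupies slot $i_0+1$. This says that $Z_D=1$ and that the coin has a specified outcome.
\item Otherwise let $E$ be the event that $i$ occupies slot $i$, which is the event $Z_D=1$.
\end{itemize}
In each case $\Pr(E)\ge0.475/100>0.004$, and $E_r$ is determined by $\sigma(i)$. Given $E_r$, the gaps used by $D$ are fixed, and the order of $D$ takes a fixed value with probability at least $0.99$. Each of $j,j'$ that lies in $C$ is the spare with probability at most $0.01$. The order of $D$ matters only if one of $j,j'$ lies in $D$. So with probability at least $0.98$, $Y$ is a fixed function of the state of the partner of $D$. This proves (P2), and with it the lemma. \qed

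\end{document}
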